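\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{How many response categories can generalized maximum likelihood handle?\\ Post-stratification with bounded Poisson intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ strata supplies a Poisson number of respondents, and each respondent falls in one of $m$ categories. The parameters of the strata are iid from an unknown distribution. The goal is to estimate the population proportion of a given set of categories. For $m=2$, Greenshtein and Ritov proved that the generalized maximum likelihood estimator (GMLE) is consistent, although many strata are empty.

We determine how far this extends when the Poisson intensities lie in a known interval $[a,b]$, $0<a<b<\infty$, to which the GMLE is confined. Let $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. The minimax risk is $\rho^{-(1+o(1))\log n/\log\log n}$ for every $m$. The GMLE, however, is uniformly consistent if and only if $m=n^{o(1)}$, and its maximal risk is then $\exp\{-\Theta(k_n)\}$, where $k_n=\log n/\log\max(m,\log n)$. Outside two critical scales of $m$ we show that it is $\rho^{-(1+o(1))k_n}$. In the example behind the lower bound, the additional categories are random labels that carry no information.
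\end{abstract}

\section{Introduction}

Fix $0<a<b<\infty$, and let $m=m_n\ge2$. Let $\Omega$ be the set of pairs $\theta=(\lambda,q)$, where $\lambda\in[a,b]$ and $q$ is a probability vector on $\{1,\dots,m\}$. A population consists of $n$ strata of equal weight, whose parameters $\theta_i$ are iid from an unknown distribution $G$ on $\Omega$. Stratum $i$ supplies $K_i\sim Poisson(\lambda_i)$ respondents, with independent answers drawn from $q_i$. We observe the vectors of counts $Y_1,\dots,Y_n$. They are iid with probability function
\[
f_G(y)=\int f_\theta(y)\,dG(\theta),\qquad
f_\theta(y)=e^{-\lambda}\prod_{l=1}^m\frac{(\lambda q_l)^{y_l}}{y_l!}.
\]
Given a nonempty proper subset $A$ of the categories, we wish to estimate the proportion $\eta_G=E_G\,q(A)$.

\medskip
\noindent{\bf The GMLE and its risk.}
A GMLE (Kiefer and Wolfowitz, 1956) is a maximizer $\hat G$ of $\prod_i f_G(Y_i)$ over the distributions on $\Omega$. Fix any rule for choosing among the maximizers, and put
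\[
R_n=\sup_G E_G|\eta_{\hat G}-\eta_G|,\qquad
R_n^*=\inf_T\sup_G E_G|T-\eta_G|,
\]
where $T$ ranges over all estimators.

The case $m=2$ is Model (ii) of Greenshtein and Ritov (2022), hereafter GR. They prove that $\eta_{\hat G}$ is consistent when $G(\lambda=0)=0$. They also show that $\eta_G$ is not identified in their Model (i), where the $K_i$ are bounded, and they note that consistency rests on the rare large strata. Their consistency theorem does not confine $\lambda$ to an interval. We do confine it throughout, in line with the compactness assumption of their Theorem 4 and the bounded grids of their simulations.

We show that with many categories the GMLE wastes precisely the rare large strata. Write
\[
\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad
\ell_n=\frac{\log n}{\log\log n},\qquad
k_n=\frac{\log n}{\log\max(m,\log n)}.
\]
For every sequence $m_n$ the minimax risk is $R_n^*=\rho^{-(1+o(1))\ell_n}$. Our main result, Theorem \ref{thm:main}, is that
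\[
R_n\to0\quad\hbox{if and only if}\quad \log m=o(\log n),
\]
and that in this case $\log(1/R_n)$ is of exact order $k_n$. Moreover, $R_n=\rho^{-(1+o(1))k_n}$ in this range, except possibly when $\log m$ is of order $\log\log n$ or $\sqrt{\log n\log\log n}$. At these two scales we do not, in general, determine the constant.

The upper bounds and the minimax benchmark use polynomial approximation and moment matching, following the work of Wu and Yang (2019) on support size. See Zeng et al.\ (2024) for a related lower bound with many covariate cells. In one dimension such methods have established optimality of the GMLE. For example, Miao et al.\ (2021) show that for bounded Poisson mixtures it attains the minimax Wasserstein rate $1/\ell_n$. Zhang and Volgushev (2026) obtain parametric rates when the mixing distribution is fixed and finitely supported.

Our main contribution is the lower bound for the GMLE itself. It cannot come from a testing argument, since better estimators exist. Examples of inconsistency in other mixture models are given by Ritov (2024) and by Greenshtein and Ritov (2026). Greenshtein (2024) allows several response categories in a call-back model, and warns informally that rich models may overfit. We know of no earlier threshold or rate in terms of the number of categories. Our proof shows that, for the strata with many possible answers, the fitted intensities nearly concentrate on a few points. This is in the spirit of the self-regularization of Polyanskiy and Wu (2020), although here it is caused by overfitting and it is harmful.

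Section \ref{sec:ex} describes the example behind the lower bound. Section \ref{sec:res} contains the theorems. The main technical lemma is proved in the Appendix.

\medskip
\noindent{\bf Notation.}
A \emph{cell} is a possible value $y$ of $Y_i$, and its \emph{level} is $|y|=\sum_l y_l$. We write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $H^2(f,g)=\sum_y(\sqrt{f(y)}-\sqrt{g(y)})^2$. A finite measure $\nu$ on $\Omega$ has mass $|\nu|$, and $f_\nu=\int f_\theta\,d\nu$. Positive constants $c,C$ depend only on $a,b$ and may change from line to line. We often use
\begin{equation}\label{eq:tail}
\sum_{j>d}\pi_j(\lambda)\le b^{d+1}/(d+1)!,\qquad \lambda\le b .
\end{equation}
All asymptotic statements hold also along subsequences.

\section{Examples}\label{sec:ex}

A survey usually asks more than one question. Suppose that it asks $d$ yes/no questions, and that a single GMLE is fitted to the complete answers, so that all the published proportions come from one model. Then $m=2^d$, and the proportion who answer yes to the first question is of the form $\eta_G$. Similarly, the unemployed may form one category, while the employed are classified by occupation.

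Our lower bound uses an extreme form of the second situation, in which the occupations are assigned at random. The intensities come from the following lemma. Recall Chebyshev's theorem: among polynomials $P$ of degree at most $d$ with $P(0)=1$,
\begin{equation}\label{eq:cheb}
\min_P\max_{[a,b]}|P|=2/(\rho^d+\rho^{-d}),
\end{equation}
and the minimizer has $d$ roots in $[a,b]$.

\begin{lemma}\label{lem:delta}
For every large $L$ there is a signed measure $\Delta$ on $[a,b]$, of total variation one, such that $\int\pi_j\,d\Delta=0$ for $1\le j\le L$, and $\delta=\Delta([a,b])$ satisfies $c\rho^{-L}\le\delta\le C\rho^{-L}$.
\end{lemma}

\begin{proof}
Let $\delta$ be the distance in $C[a,b]$ from the function $1$ to the span of $\pi_1,\dots,\pi_L$. The differences between $1$ and the members of this span are the functions $e^{-\lambda}P(\lambda)+\sum_{j>L}\pi_j(\lambda)$, with $\deg P\le L$ and $P(0)=1$. The bounds on $\delta$ follow from \eqref{eq:tail} and \eqref{eq:cheb}. The Hahn--Banach and Riesz theorems give $\Delta$.
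\end{proof}

\begin{example}[Random labels]\label{ex:main}\rm
Let $U$ be a set of $M$ categories contained in one of $A$ and $A^c$. Number the categories so that category 1 belongs to the other. Let $u$ be the uniform distribution on $U$, and let $\mathbf e_1$ be the point mass at category 1.

Under $G$, draw $\lambda$ from the probability measure $\Delta_++\Delta_-$. Set $q=u$ on the positive set of $\Delta$, and $q=\mathbf e_1$ on its negative set. Define $G'$ by exchanging $u$ and $\mathbf e_1$. Then
\[
|\eta_G-\eta_{G'}|=\delta,\qquad f_G(y)=f_{G'}(y)\quad\hbox{for }0\le|y|\le L .
\]
We may therefore couple a sample $(Y_i)$ from $f_G$ with a sample $(Y_i')$ from $f_{G'}$ so that $Y_i'=Y_i$ whenever $K_i\le L$.
\end{example}

These data can be produced from binary data by attaching an independent uniform label to every answer of one kind. Here is an informal account of why the labels matter. Suppose that $M^k\approx n$. A stratum with well over $k$ labelled answers is best explained by an atom of $\hat G$ tailored to its own labels. The atoms with $q$ close to $u$ then get no credit for such strata, and they are fitted to about $k$ levels only. Thus the GMLE behaves as if the sample sizes were bounded by $k$, as in Model (i) of GR.

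\section{Asymptotic results}\label{sec:res}

\subsection{Some properties of the GMLE}

Let $w$ be the empirical probability function of the sample, and let $\hat f=f_{\hat G}$. Define
\[
r(y)=w(y)/\hat f(y),\qquad B(\theta)=1-\sum_y r(y)f_\theta(y),
\]
with $r(y)=0$ when $w(y)=0$. We use the standard facts that a GMLE exists, that $r$ is the same for all GMLEs, and that
\begin{equation}\label{eq:kkt}
B\ge0\ \hbox{ on }\Omega,\qquad B=0\quad \hat G\hbox{-almost everywhere};
\end{equation}
see Lindsay (1995, Chapter 5). Primes denote the same objects for a second sample. Part (i) below is a version of the usual Hellinger argument for convex models; see van de Geer (2000).

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] For every $G$, $H(\hat f,f_G)\le2H(w,f_G)$.
\item[(ii)] If $G$ uses only $m_0$ categories, and the integer $d\ge1$ satisfies $(m_0+d)^d\le2^dn$, then $E_GH^2(w,f_G)\le C^d/d!$.
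\item[(iii)] Suppose that two samples differ in at most $\tau n$ places. Put $\underline w=\min(w,w')$, and $x=\hat f'/\hat f$ on the cells where $\underline w>0$. Then
\[
\sum\underline w\,(x^{1/2}-x^{-1/2})^2\le2\tau,\qquad
\int B\,d\hat G'\le2\tau,\qquad H^2(r\hat f',w)\le3\tau .
\]
\item[(iv)] If $|y|=j\ge1$, then $r(y)\le e^a(j/a)^j$, and $r(y)f_{\lambda,q}(y)\le\prod_l(jq_l)^{y_l}$ for all $(\lambda,q)\in\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $g=\sqrt{wf_G}$. By \eqref{eq:kkt}, $\sum g^2/\hat f=\sum rf_G\le1$, the sums being over $\hat f>0$. Hence
\[
H^2(g,\hat f)\le\sum(g-\hat f)^2/\hat f\le2-2\sum g=H^2(w,f_G).
\]
Also $H(g,f_G)\le H(w,f_G)$, because $g$ lies between $w$ and $f_G$.

(ii) There are at most $\binom{m_0+d}{d}\le2^dn/d!$ possible cells of level at most $d$. Each contributes at most $E(w-f_G)^2/f_G\le1/n$. The other cells contribute at most $2P(K_1>d)$, and \eqref{eq:tail} applies.

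(iii) We have $\sum\underline w\ge1-\tau$. By \eqref{eq:kkt} for the two samples, $\sum\underline wx\le\sum r\hat f'\le1$ and $\sum\underline w/x\le1$. This gives the first bound. The second follows from $\int B\,d\hat G'\le1-\sum\underline wx$ and $x\ge2-1/x$. The third follows from $H^2(r\hat f',w)\le2-2\sum\underline w\sqrt x$ and $2\sqrt x\ge3-1/x$.

(iv) By \eqref{eq:kkt}, $r(y)\le1/f_{\lambda,y/j}(y)$ for every $\lambda\in[a,b]$. Now use $f_{a,y/j}(y)\ge e^{-a}(a/j)^j$ and $f_{\lambda,q}(y)/f_{\lambda,y/j}(y)=\prod_{l:y_l>0}(jq_l/y_l)^{y_l}$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree $d\ge1$, with $P(0)=1$ and all roots in $[a,b]$. For every set $S$ of categories and all distributions $G_1,G_2$ on $\Omega$,
\[
\Bigl|\int q(S)\,d(G_1-G_2)\Bigr|\le\int q(S)|P(\lambda)|\,d(G_1+G_2)+C^d\sqrt{d!}\;H(f_{G_1},f_{G_2}).
\]
\end{lemma}

\begin{proof}
Write $P(\lambda)=\sum_jc_j\lambda^j$, so that $|c_j|\le\binom dja^{-j}$. Let $\phi(0)=0$, and let $\phi(y)=(1-j!\,c_j)\sum_{l\in S}y_l/j$ when $|y|=j\ge1$. Then
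\[
E_\theta\phi=q(S)\{1-e^{-\lambda}P(\lambda)\},\qquad
E_\theta\phi^2\le2+2\sum_{j\le d}j!\,c_j^2b^j\le C^dd!.
\]
By the Cauchy--Schwarz inequality, $|\sum\phi\,(f_{G_1}-f_{G_2})|\le2(C^dd!)^{1/2}H(f_{G_1},f_{G_2})$.
\end{proof}

\subsection{Consistency and the minimax risk}

\begin{theorem}\label{thm:upper}
If $k_n\to\infty$, then $R_n\le\rho^{-(1-o(1))k_n}$. For every sequence $m_n\ge2$, $R_n^*=\rho^{-(1+o(1))\ell_n}$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$. Let $d=\lfloor k_n\rfloor$ and $d'=\lfloor(1-\eps)k_n\rfloor$. Since $d\le\log n$, we have $(m+d)^d\le2^dn$. Lemma \ref{lem:basic}(i),(ii) gives $EH^2(\hat f,f_G)\le C^d/d!$ for every $G$. Lemma \ref{lem:poly}, with the Chebyshev polynomial of degree $d'$, yields
\[
R_n\le4\rho^{-d'}+C^d\sqrt{d'!/d!}=(4+o(1))\rho^{-d'} .
\]
This proves the first claim.

Merging the categories into $A$ and $A^c$ gives the model with $m=2$, for which $k_n=\ell_n$. Hence $R_n^*\le\rho^{-(1-o(1))\ell_n}$. For the converse, take Example \ref{ex:main} with $M=1$ and $L=\lceil(1+\eps)\ell_n\rceil$. Then $nb^{L+1}/(L+1)!\to0$, so the two samples coincide with probability tending to one. Thus $R_n^*\ge(1-o(1))\delta/2$.
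\end{proof}

\subsection{Inconsistency and suboptimality with many categories}

The next theorem says that the GMLE gives almost the same answer for the two populations of Example \ref{ex:main}, although $L$ is much smaller than $\ell_n$.

\begin{theorem}\label{thm:ex}
Fix $0<\eps<1/40$. Let $k=k(n)\to\infty$, with $k-\frac12$ an integer and $k=o(\ell_n)$. Assume that either
\[
\hbox{\rm(I)}\quad k^2/\ell_n\to\infty\qquad\hbox{or}\qquad\hbox{\rm(II)}\quad k^2/\ell_n\to0 .
\]
Let $M=\lfloor n^{1/k}\rfloor$ and $L=\lceil(1+2\eps)k\rceil$, and suppose that $m\ge2M$. Then in Example \ref{ex:main}, with probability tending to one, all GMLEs $\hat G$ and $\hat G'$ of the two samples satisfy
\[
|\eta_{\hat G}-\eta_{\hat G'}|\le k^{-\eps k/3}.
\]
Consequently $R_n\ge c\rho^{-L}$ for large $n$.
\end{theorem}

\begin{proof}
Put $h=k^{-k}$. We have $C^k=h^{-o(1)}$, and $\lfloor tk\rfloor!=h^{-t+o(1)}$ for fixed $t>0$. Since $k=o(\ell_n)$, we also have $h=n^{-o(1)}$, $k=o(M)$ and $M^k\sim n$. All the $o(1)$ terms below are non-random. Each bound holds on an event of probability tending to one, simultaneously for all GMLEs.

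\smallskip
\emph{Step 1: the fitted distributions.} Let $f=f_G$, and let $\tau$ be the fraction of strata with $K_i>L$. By \eqref{eq:tail}, Lemma \ref{lem:basic}(ii) with $d=\lfloor k\rfloor$, and Markov's inequality,
\begin{equation}\label{eq:tau}
\tau\le h^{1+2\eps-o(1)},\qquad H^2(w,f)\le h^{1-o(1)} .
\end{equation}
As $H^2(w,w')\le2\tau$, Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:hell}
H^2(\hat f,f)+H^2(\hat f',f)\le h^{1-o(1)} .
\end{equation}

\smallskip
\emph{Step 2: the support.} In every observed stratum, the answers are all in category 1 or all in $U$. Hence
\[
1-B(\lambda,q)=e^{-\lambda}\{r(0)+V_1(\lambda q_1)+V_U((\lambda q_l)_{l\in U})\},
\]
where $V_1,V_U$ are polynomials with nonnegative coefficients. With probability tending to one the cell $2\mathbf e_1$ is observed, and then $V_1$ is strictly increasing and strictly convex on $[0,\infty)$.

By \eqref{eq:kkt}, $\hat G$ is carried by the maximizers of $1-B$. A maximizer has no mass outside $U\cup\{1\}$, since moving that mass to category 1 increases $1-B$. Also, $1-B$ is strictly convex on every segment from $\mathbf e_1$ to a probability vector on $U$. So $\hat G$ is carried by $\{q=\mathbf e_1\}\cup\{q(U)=1\}$. The same holds for $\hat G'$, and therefore
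\[
|\eta_{\hat G}-\eta_{\hat G'}|=\Bigl|\int q(U)\,d(\hat G-\hat G')\Bigr| .
\]

\smallskip
\emph{Step 3: reduction to a function of $\lambda$.} Let $J=\lfloor(1+\eps)k\rfloor$ in case (I), and $J=k-\frac12$ in case (II). Define, from the first sample only,
\begin{equation}\label{eq:Bbar}
\bar B(\lambda)=1-\sum_{|y|\le J}r(y)f_{\lambda,u}(y)\ \ge\ B(\lambda,u)\ \ge\ 0 .
\end{equation}
By Lemma \ref{lem:key} in the Appendix, the restrictions of $\hat G$ and $\hat G'$ to $\{q(U)=1\}$ can be written as $\nu+\sigma$ and $\nu'+\sigma'$, where
\begin{equation}\label{eq:key}
|\sigma|+|\sigma'|\le h^{1/10-o(1)},\qquad \int\bar B\,d(\nu+\nu')\le h^{1+2\eps-o(1)} .
\end{equation}

\smallskip
\emph{Step 4: quadrature.} Let $\mu$ be the $\lambda$-marginal of $\nu+\nu'$, and let $N=\lfloor J/2\rfloor+1$. The function $\psi(\lambda)=e^\lambda\bar B(\lambda)$ is nonnegative on $[a,b]$. It equals $e^\lambda$ minus a polynomial of degree at most $J<2N$, so $\psi^{(2N)}\ge1$.

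Suppose that $\mu$ has more than $N$ support points, and let $\omega$ be its monic orthogonal polynomial of degree $N$. The roots $x_i$ of $\omega$ lie in $[a,b]$. Gauss quadrature with Markov's remainder (Davis and Rabinowitz, 1984, Section 2.7) states that
\[
\int\psi\,d\mu=\sum_{i=1}^N\alpha_i\psi(x_i)+\frac{\psi^{(2N)}(\xi)}{(2N)!}\int\omega^2d\mu
\]
for some $\alpha_i>0$ and $\xi\in[a,b]$. Since $2N\le(1+\eps)k+2$, \eqref{eq:key} gives
\begin{equation}\label{eq:omega}
\int\omega^2d\mu\le(2N)!\int\psi\,d\mu\le h^{\eps-o(1)} .
\end{equation}
If $\mu$ has at most $N$ support points, take a monic $\omega$ of degree $N$, with roots in $[a,b]$, that vanishes on them. Then \eqref{eq:omega} is trivial.

Apply Lemma \ref{lem:poly} with $S=U$ and $P=\omega/\omega(0)$. On $[a,b]$ we have $|P|\le a^{-N}|\omega|\le(b/a)^N$. By \eqref{eq:omega}, \eqref{eq:key} and \eqref{eq:hell},
\begin{align*}
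|\eta_{\hat G}-\eta_{\hat G'}|
&\le a^{-N}\int|\omega|\,d\mu+(b/a)^N(|\sigma|+|\sigma'|)+C^N\sqrt{N!}\,H(\hat f,\hat f')\\
&\le h^{\eps/2-o(1)}+h^{1/10-o(1)}+h^{(1-\eps)/4-o(1)}\le h^{\eps/3}.
\end{align*}
Finally, $h^{\eps/3}=o(\delta)$. So the two estimation errors add up to at least $\delta/2$ with probability tending to one, and $R_n\ge\delta/5$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<a<b<\infty$ be fixed, and let the GMLE be taken over $\Omega$. For every sequence $m_n\ge2$ and every choice of the nonempty proper subsets $A$:
\begin{itemize}
\item[(i)] $\log(1/R_n)=O(1+k_n)$.
\item[(ii)] $R_n\to0$ if and only if $\log m=o(\log n)$. In that case $\log(1/R_n)$ is of exact order $k_n$.
\item[(iii)] $R_n=\rho^{-(1+o(1))k_n}$ in each of the following ranges, where $s\ll t$ means $s=o(t)$:
\begin{gather*}
m\le(\log n)^{1+o(1)};\qquad \log\log n\ll\log m\ll\sqrt{\log n\log\log n};\\
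\sqrt{\log n\log\log n}\ll\log m\ll\log n .
\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $t_n=\log(1/R_n)$. Since $R_n\ge R_n^*$, Theorem \ref{thm:upper} gives $t_n=O(\ell_n)$. Suppose that $t_n/(1+k_n)\to\infty$ along a subsequence. Then $k_n=o(\ell_n)$, so $m>\log n$ and $k_n=\log n/\log m$ for large $n$.

Pass to a further subsequence on which $t_n/\sqrt{\ell_n}$ is bounded or tends to infinity. In these two cases let $k$ be a half-integer nearest to
\[
\sqrt{t_n(1+k_n)}\qquad\hbox{and}\qquad\sqrt{t_n\max(1+k_n,\sqrt{\ell_n})},
\]
respectively. Then $1+k_n\ll k\ll t_n$, and (II), respectively (I), holds. Also $M\le m^{k_n/k}\le m/2$. Theorem \ref{thm:ex} gives $t_n=O(k)$, a contradiction.

(ii) The condition $\log m=o(\log n)$ is equivalent to $k_n\to\infty$. Combine (i) with Theorem \ref{thm:upper}.

(iii) The upper bound is in Theorem \ref{thm:upper}. In the first range $k_n\sim\ell_n$, and the lower bound is $R_n\ge R_n^*$. In the other two, let $k$ be the least half-integer above $(1+\eps)k_n$. Then (I), respectively (II), holds, and $M\le m^{1/(1+\eps)}\le m/2$. Apply Theorem \ref{thm:ex} and let $\eps\to0$.
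\end{proof}

\begin{corollary}
In the same setting:
\begin{itemize}
\item[(i)] With $d$ yes/no questions, $R_n\to0$ if and only if $d=o(\log n)$. Further, $\log R_n$ has the order of $\log R_n^*$ if and only if $d=O(\log\log n)$.
\item[(ii)] If $\log m\sim(\log n)^\beta$ with $0<\beta<1$, then $R_n=\rho^{-(1+o(1))(\log n)^{1-\beta}}$.
\item[(iii)] If $m=\lceil n^\gamma\rceil$ with $\gamma>0$, then $\liminf R_n>0$. As $\gamma\to0$, both $\liminf R_n$ and $\limsup R_n$ equal $\rho^{-(1+o(1))/\gamma}$.
\end{itemize}
\end{corollary}

\begin{proof}
Only the last assertion needs comment. If it failed along $\gamma_i\to0$, we could choose $n_i\to\infty$ so fast that $m=\lceil n_i^{\gamma_i}\rceil$ lies in the third range of Theorem \ref{thm:main}(iii) and violates its conclusion.
\end{proof}

\noindent{\bf Remark.} The lower bounds hold also in the compound setting of GR, where $\theta_1,\dots,\theta_n$ are fixed and the target is $n^{-1}\sum_i q_i(A)$. Indeed, averaging over iid parameters shows that the maximal risk there is at least $R_n-n^{-1/2}$, and $n^{-1/2}=o(R_n)$ by Theorem \ref{thm:upper}.

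\medskip
\noindent{\bf Remark.} For a given $A$ the remedy is to merge the categories into $A$ and $A^c$ before computing the GMLE. By Theorem \ref{thm:upper} this attains the minimax exponent. We have not treated the GMLE with unrestricted $\lambda\in[0,\infty)$; our proofs use both endpoints of $[a,b]$.

\section{Appendix}

We keep the assumptions and notation of Theorem \ref{thm:ex}, and we work on the events of Steps 1 and 2 of its proof. A quantity is \emph{negligible} if it is $O(h^t)$ for every fixed $t$. Every fixed negative power of $n$ is negligible.

A \emph{$U$-cell} is a nonzero cell whose answers all lie in $U$. On the $U$-cells of level $j$, the ratio
\begin{equation}\label{eq:ratio}
f_{\lambda,u}(y)/f(y)=\pi_j(\lambda)\Big/\int\pi_j\,d\Delta_+
\end{equation}
does not depend on $y$, and it lies between $C^{-j}$ and $C^j$.

The first lemma shows that $r$ approximately inherits the symmetry of the labels.

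\begin{lemma}\label{lem:sym}
Consider a non-random family of at most $n$ functions $\chi$, with $|\chi|\le1$, supported on the $U$-cells of level at most $J$. Let $Z_\chi=\sum_y\chi(y)r(y)f(y)$, and let $z_\chi$ be its smallest median. With probability tending to one, $|Z_\chi-z_\chi|\le n^{-1/5}$ for all $\chi$ in the family. Moreover, $z_\chi$ is unchanged when the categories in $U$ are permuted in $\chi$.
\end{lemma}

\begin{proof}
The last claim holds because the law of the sample is invariant under such permutations, and $r$ is uniquely determined by the sample.

Let $\mathcal E$ be the set of samples in which $f(y)\le w(y)\log^2n$ for every observed $y$. This inequality is automatic when $nf(y)\le\log^2n$. There are at most $n$ other cells, and for each of them $P(w(y)<f(y)/2)\le\exp(-\frac18\log^2n)$. So $P(\mathcal E)\to1$. On $\mathcal E$, Lemma \ref{lem:basic}(iv) gives $f/\hat f=rf/w\le T$ on the observed cells of levels $1,\dots,J$, for a non-random $T=n^{o(1)}$.

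Take any two samples in $\mathcal E$ that differ in at most $sn$ places, where $s=n^{-1/2}\log n$. In the notation of Lemma \ref{lem:basic}(iii), on the cells of levels $1,\dots,J$,
\[
f|r-r'|\le T|w-w'|+T\underline w\,|x^{1/2}-x^{-1/2}| .
\]
By that lemma and the Cauchy--Schwarz inequality, the two values of $Z_\chi$ differ by at most $T(2s+\sqrt{2s})\le n^{-1/5}$.

For large $n$, each of the sets $\mathcal E\cap\{Z_\chi\le z_\chi\}$ and $\mathcal E\cap\{Z_\chi\ge z_\chi\}$ has probability at least $1/4$. Let $D$ be the Hamming distance from the sample to one of them. The bounded differences inequality (McDiarmid, 1989) gives $P(\pm(D-ED)\ge t)\le e^{-2t^2/n}$. Since $P(D=0)\ge1/4$, it follows that $ED\le\sqrt n$, and then that $P(D>sn)\le e^{-2(\log n-1)^2}$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
With probability tending to one, the following holds for every GMLE $\tilde G$ of either sample. The restriction of $\tilde G$ to $\{q(U)=1\}$ is a sum $\nu+\sigma$ of positive measures with
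\[
|\sigma|\le h^{1/10-o(1)},\qquad\int\bar B(\lambda)\,d\nu\le h^{1+2\eps-o(1)} .
\]
\end{lemma}

\begin{proof}
The functions $w,r,B,\bar B$ always refer to the first sample. Put $\tilde f=f_{\tilde G}$ and $\tilde w=r\tilde f$. By \eqref{eq:kkt} and Lemma \ref{lem:basic}(iii),
\begin{equation}\label{eq:cross}
\int B\,d\tilde G\le2\tau,\qquad H^2(\tilde w,w)\le3\tau .
\end{equation}

\medskip
\noindent{\bf Case (I).} Here $\log M=o(k\log k)$, that is, $M=h^{-o(1)}$. Let $\nu$ be the part of the restriction on which $\|q-u\|_2\le h^{1/5}$, and let $\sigma$ be the rest.

\smallskip
\emph{The mass of $\sigma$.} Let $g(y)=1\{\max_ly_l=2\}-1/M$ on the $U$-cells of level 2, and $g=0$ elsewhere. Then $E_\theta g=\pi_2(\lambda)\|q-u\|_2^2$ if $q(U)=1$, and $E_\theta g=0$ if $q=\mathbf e_1$. By \eqref{eq:hell},
\[
\int\pi_2(\lambda)\|q-u\|_2^2\,d(\nu+\sigma)=\sum g\,(\tilde f-f)\le2H(\tilde f,f)\le h^{1/2-o(1)} .
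\]
Hence $|\sigma|\le h^{1/10-o(1)}$.

\smallskip
\emph{Two bounds on $r$.} By Lemma \ref{lem:basic}(iv),
\begin{equation}\label{eq:high}
\sup_\lambda\sum_{|y|>J}2^{|y|}r(y)f_{\lambda,u}(y)\le\sum_{i:K_i>J}(2K_i/M)^{K_i}.
\end{equation}
The right side has mean at most $n\sum_{j>J}(2eb/M)^j\le n^{-\eps+o(1)}$. So it is negligible with probability tending to one.

Next, $\sum f(1-r)=\int B\,dG\ge0$, and $f(1-r)_+\le|f-\hat f|+|\hat f-w|$. By \eqref{eq:tau} and \eqref{eq:hell},
\begin{equation}\label{eq:L1}
\sum f\,|1-r|\le2\sum f\,(1-r)_+\le h^{1/2-o(1)} .
\end{equation}

\smallskip
\emph{Comparison of $q$ with $u$.} Fix $\lambda\in[a,b]$ and a probability vector $q$ on $U$ such that $z=q-u$ has $\|z\|_2\le h^{1/5}$. Consider the polynomial $\varphi(t)=B(\lambda,u+tz)=\sum_i\varphi_it^i$. Since $\sum_lz_l=0$, for all complex $t$,
\[
\varphi(t)=\sum_y(1-r(y))f_{\lambda,u}(y)\prod_{l\in U}(1+tMz_l)^{y_l}.
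\]
On the circle $|t|=h^{-1/5}/M$, the product has modulus at most $2^{|y|}$. For levels up to $J$ use \eqref{eq:ratio}, the bound $f_{\lambda,u}(0)\le Cf(0)$, and \eqref{eq:L1}. For higher levels use \eqref{eq:high} and $\sum_{j>J}2^j\pi_j(\lambda)\le h$. This gives $|\varphi|\le h^{1/2-o(1)}$ on the circle. By Cauchy's estimates,
\[
\sum_{i\ge3}2^i|\varphi_i|\le h^{1/2+3/5-o(1)} .
\]

The linear coefficient is
\[
\varphi_1=-M\sum_{l\in U}z_l\sum_yy_l\,r(y)f_{\lambda,u}(y).
\]
Levels above $J$ contribute a negligible amount, by \eqref{eq:high}. For $1\le j\le J$, apply Lemma \ref{lem:sym} to the $JM$ functions $\chi_{j,l}(y)=1\{|y|=j\}\,y_l/j$ on the $U$-cells. Their medians do not depend on $l$, and $\sum_lz_l=0$. By \eqref{eq:ratio}, these levels contribute at most $C^kMn^{-1/5}$. So $\varphi_1$ is negligible.

Since $h^{1/5}=o(1/M)$, $u+2z$ is a probability vector, and \eqref{eq:kkt} gives $\varphi(2)\ge0$. The identity
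\[
4\varphi(1)-\varphi(2)=3\varphi(0)+2\varphi_1+\sum_{i\ge3}(4-2^i)\varphi_i
\]
now yields $3B(\lambda,u)\le4B(\lambda,q)+h^{11/10-o(1)}$, uniformly in $\lambda$ and $q$. By \eqref{eq:high}, $\bar B(\lambda)-B(\lambda,u)$ is negligible. Integrating and using \eqref{eq:cross},
\[
\int\bar B\,d\nu\le3\tau+h^{11/10-o(1)}.
\]
With \eqref{eq:tau}, this proves the lemma in case (I).

\medskip
\noindent{\bf Case (II).} Here $k\log\log n=o(\log M)$, so every fixed negative power of $M$ is negligible. Also $n\sim M^{J+1/2}$. Put $v=k^5$. Let $\nu$ be the part of the restriction on which $\max_lq_l\le1/v$, and let $\sigma$ be the rest.

\smallskip
\emph{Preliminary bounds.} At most $(M+2)^J$ cells of level at most $J$ have $f(y)>0$. Hence $\sum_{|y|\le J}(\sqrt w-\sqrt f)^2$ has mean $O(M^{-1/2})$. Let $\zeta$ denote a non-random negligible quantity, which may change from line to line. By \eqref{eq:cross}, with probability tending to one,
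\begin{equation}\label{eq:dense}
\sum_{|y|\le J}(\sqrt{\tilde w}-\sqrt f)^2\le6\tau+\zeta .
\end{equation}
Call a $U$-cell \emph{tied} if some $y_l\ge2$. The tied cells have probability at most $b^2/M$ under $f_{\lambda,u}$, and hence under $f$. Apply the inequality $s\le2t+2(\sqrt s-\sqrt t)^2$ with \eqref{eq:cross}, \eqref{eq:dense} and \eqref{eq:hell} in turn. This gives
\begin{equation}\label{eq:three}
\sum_{|y|>L}\tilde w\le8\tau,\qquad
\sum_{{\rm tied},\,|y|\le J}\tilde w\le12\tau+\zeta,\qquad
\sum_{\rm tied}\tilde f\le h^{1-o(1)} .
\end{equation}
For $\sigma$-almost every $\theta$, the tied cells have $f_\theta$-probability at least $\pi_2(\lambda)v^{-2}$. Hence $|\sigma|\le h^{1-o(1)}$. By \eqref{eq:hell} the $U$-cells have $\tilde f$-probability at least $c$, so $|\nu|\ge c$.

Let $\bar f=\int f_{\lambda,u}\,d\nu$. It has the same total mass as $f_\nu$ on each level. By the definitions of $B$ and $\bar B$,
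\begin{equation}\label{eq:split}
\int\bar B\,d\nu=\int B\,d\nu+\sum_{|y|>J}rf_\nu+\sum_{j=1}^JD_j,\qquad
D_j=\sum_{|y|=j}r\,(f_\nu-\bar f).
\end{equation}
Only $U$-cells contribute to these sums. The first term is at most $2\tau$. The levels above $L$ contribute at most $8\tau$, by \eqref{eq:three}. We treat the remaining levels in three groups.

\smallskip
\emph{Levels $J<j\le L$.} For $V\subset U$, let $N(V)$ count the strata of the first sample with $K_i>J$ and all answers in $V$. Let $s_0=(\log n)^6$. If $V$ has $s$ elements, $1\le s\le s_0$, then $N(V)$ is binomial with mean at most
\[
ne^b(s_0/M)^{J+1}=M^{-1/2+o(1)}\le M^{-2/5}.
\]
So $P(N(V)\ge4s)\le M^{-8s/5}$. There are at most $M^s$ such sets. Hence, with probability tending to one, $N(V)\le4|V|$ whenever $|V|\le s_0$.

Fix such a sample, and a probability vector $q$ on $U$ with $\max_lq_l\le1/v$. Form a random set $V$ by including each $l$ independently with probability $vq_l$. Then $E|V|=v\le(\log n)^5$, and $P(|V|>s_0)\le(ev/s_0)^{s_0}\le1/n$. Therefore
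\[
\sum_{i:K_i>J}\prod_l(vq_l)^{Y_{il}}\le\sum_{i:K_i>J}\ \prod_{l:Y_{il}>0}vq_l=EN(V)\le4v+1 .
\]
By Lemma \ref{lem:basic}(iv),
\[
\sum_{J<|y|\le L}r(y)f_{\lambda,q}(y)\le(L/v)^{J+1}(4v+1)\le h^{4-o(1)} .
\]
The same bound holds after integration with respect to $\nu$.

\smallskip
\emph{Levels $k/20<j\le J$.} By \eqref{eq:ratio} and $|\nu|\ge c$, the ratio $f/\bar f$ equals a constant $t_j\le C^j$ on the $U$-cells of level $j$. Replacing $r$ by $r-t_j$ does not change $D_j$. On the $U$-cells $\tilde f=f_\nu+f_\sigma$. So, with $g=\bar f+f_\sigma$, the inequality of arithmetic and geometric means gives
\begin{align*}
(r-t_j)(f_\nu-\bar f)&=(r-t_j)(\tilde f-g)\le\Bigl(\sqrt{r\tilde f}-\sqrt{t_jg}\Bigr)^2\\
&=\bigl(\sqrt{\tilde w}-\sqrt{f+t_jf_\sigma}\bigr)^2\le2(\sqrt{\tilde w}-\sqrt f)^2+2t_jf_\sigma .
\end{align*}
Level $j$ has $f_\sigma$-mass at most $|\sigma|b^j/j!$. By \eqref{eq:dense},
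\[
\sum_{k/20<j\le J}D_j\le12\tau+\zeta+2|\sigma|\sum_{j>k/20}C^j/j!\le12\tau+h^{21/20-o(1)} .
\]

\smallskip
\emph{Levels $1\le j\le k/20$.} There are fewer than $n$ untied $U$-cells on these levels, and each has $f(y)\ge(CM)^{-j}\ge n^{-1/20-o(1)}$. Those of a given level are permutations of one another. Apply Lemma \ref{lem:sym} to their indicators. It gives constants $r_j$ such that $|r(y)-r_j|\le n^{-1/10}$ on all untied $U$-cells of level $j$. By Lemma \ref{lem:basic}(iv), $0\le r_j\le1/h$.

On each level, the sum of $f_\nu-\bar f$ over the untied cells is at most the $\bar f$-mass of the tied cells, which is at most $b^2/M$. Thus
\[
D_j\le\frac{b^2}{hM}+2n^{-1/10}+\sum_{{\rm tied},\,|y|=j}\tilde w .
\]
By \eqref{eq:three}, these levels contribute at most $12\tau+\zeta$ in total.

\smallskip
Substituting in \eqref{eq:split} gives $\int\bar B\,d\nu\le34\tau+h^{21/20-o(1)}$. Since $2\eps<1/20$, the lemma follows from \eqref{eq:tau}.
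\end{proof}

\section*{References}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Davis, P.J. and Rabinowitz, P. (1984). \emph{Methods of Numerical Integration}, 2nd ed. Academic Press.
\item Greenshtein, E. (2024). Consistent empirical Bayes estimation of the mean of a mixing distribution without identifiability assumption. With applications to treatment of non-response. arXiv:2405.05656.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. \emph{Electron. J. Stat.} {\bf 16}, 5934--5954. arXiv:2107.09296.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} {\bf 27}, 887--906.
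\item Lindsay, B.G. (1995). \emph{Mixture Models: Theory, Geometry and Applications.} IMS, Hayward, CA.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Miao, Z., Kong, W., Vinayak, R.K., Sun, W. and Han, F. (2021). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.
\item Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\item Ritov, Y. (2024). A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.
\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation.} Cambridge University Press.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} {\bf 47}, 857--883.
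\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E.H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}

\end{document}
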